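# Time-Free Transfer Between Neighboring Eccentric Orbits Can Require Four Impulses, and Four Suffice for Eccentricity Above One Third

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the number of impulses needed to move a spacecraft between two neighboring elliptic orbits with minimum delta-v, in exact two-body dynamics and with free transfer time. The reachable set of the linearized problem calls for at most three impulses, and three is also the working hypothesis in the nonlinear literature. That hypothesis is shown to be false. For every chief eccentricity $0<e\le0.85$, there are open sets of target orbits, arbitrarily close to the chief, for which four impulses cost strictly less than any three. Next, four impulses are shown to be globally optimal for all sufficiently close targets when $1/3<e<1$. For $0<e\le1/3$, the same holds for sufficiently close targets outside any fixed cone about one explicit line. The exact number of impulses for neighboring orbits is therefore four when $1/3<e\le0.85$. The proofs follow the change in the reachable set during a maneuver and use no numerical computation.

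## I. Introduction

Maneuver planners for formation flying usually fix a small number of impulses and then solve for their locations, directions, and magnitudes. Such a planner can be globally optimal only if that number is large enough. Chernick and D'Amico [1] read it off the reachable set of the linearized relative dynamics, from the way the single-maneuver set meets its convex hull. They observe that in eccentric orbits the two sets separate between a pair of locations symmetric about the line of apsides. They also propose lengthening the reconfiguration time to recover optimality. This paper examines such pairs when the time is unlimited and the dynamics are exact, and finds that they change the answer to Edelbaum's question, "How many impulses?" [2].

Earlier answers fall into three groups. The first concerns linear dynamics, where the number of impulses need not exceed the dimension of the state [3] and efficient algorithms are available [4, 5]. Four-impulse optima are well known in linearized rendezvous with a fixed final time [6]. An early thesis on four-impulse transfers between nearby orbits [7] was not available for this work.

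The second group is the classical time-free theory of Lawden, Contensou, Marchal, and Marec [8–11], surveyed in [12]. Ting [13] and Marchal [10] obtained three-impulse bounds for classes of coplanar transfers, and three is often quoted as the general answer [14].

The third group concerns multiple revolutions. An impulse can be divided among successive passes through the same point at no cost, so the meaningful count is the least number that attains the optimum [15, 16]. Saloglu and Taheri [16] build optimality certificates on the explicit hypothesis that this number is at most three for general noncoplanar ellipses, apart from biparabolic limits.

This paper makes two contributions. First, it disproves the three-impulse hypothesis, using orbits that are arbitrarily close to each other. The optimal scheme burns at periapsis, then at one point of a symmetric pair, then at the other, and then again near the first. Second, it proves the matching upper bound of four for neighboring orbits, with one exceptional line of target directions when $e\le1/3$.

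The primer vector is due to Lawden [8], and the convexified formulation with delta-v as the independent variable to Contensou [9]. Statements like Lemmas 1 and 2(a) belong to the classical theory [10, 11], and no priority is claimed for them. The exclusion of intermediate thrust uses the test of Kopp and Moyer [17] and Robbins [18]. Bounding the number of switchings through a second variation follows the approach of Agrachev and Gamkrelidze [19]. Section II states the results.

## II. Problem Statement

The gravitational parameter is one. Let $\mathcal O$ be the five-dimensional manifold of oriented elliptic orbits, and let the chief orbit $x_0\in\mathcal O$ have eccentricity $0<e<1$. A transfer is a finite sequence of impulses separated by Keplerian coasts of arbitrary duration. For a target $x$ near $x_0$, define

$$
\delta v_n(x)=\min\Big\{\sum_i|\Delta\mathbf v_i| : \text{at most } n \text{ impulses take } x_0 \text{ to } x\Big\},\qquad \delta v_{min}=\inf_n\delta v_n .
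$$

Transfers of small cost stay near $x_0$, and impulses at two generic locations control all five elements. Hence, for $n\ge2$, the minimum is attained and $\delta v_n$ is lower semicontinuous, while $\delta v_{min}$ is Lipschitz. Fix local coordinates on $\mathcal O$, and let $X_P$ be the direction in which a tangential periapsis impulse moves $x_0$.

**Theorem 1.** *If $0<e\le0.85$, every neighborhood of $x_0$ contains a nonempty open set on which*
$$\delta v_{min}=\delta v_4<\delta v_3 .$$

**Theorem 2.** *If $1/3<e<1$, then $\delta v_{min}=\delta v_4$ on a neighborhood of $x_0$. If $0<e\le1/3$ and an open cone containing $\pm X_P$ is fixed, the same equality holds for all $x$ sufficiently close to $x_0$ with $x-x_0$ outside the cone.*

## III. Background

### A. Reachable Set Theory

Let $\Gamma(x,\nu)$ be the control input matrix of the Gauss variational equations at true anomaly $\nu$. Let $S(x)$ be the set of all $\Gamma(x,\nu)\mathbf u$ with $|\mathbf u|\le1$, and let $S^*(x)$ be its convex hull. With the spent delta-v $s$ as independent variable, every transfer, including one with continuous thrust, satisfies

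$$dx/ds\in S^*(x). \tag{1}$$

By Filippov's existence theorem and the relaxation theorem [20], the least $s$ in which Eq. (1) reaches a nearby target is attained and equals $\delta v_{min}$.

For $z=(x,\lambda)\in T^*\mathcal O$, the primer vector is $\mathbf p(\nu)=\Gamma^{\mathrm T}\lambda$. Write $\mathbf g=-\mathbf r/r^3$, $G=\nabla\mathbf g$, and $\mathbf q=\dot{\mathbf p}$. The primers are exactly the solutions along the orbit of

$$\ddot{\mathbf p}=G\mathbf p,\qquad \mathbf q\cdot\mathbf v=\mathbf p\cdot\mathbf g .$$

Equivalently, they are the variations of the motion at constant energy.

Suppose $\max_\nu|\mathbf p|=1$. A *contact* is a point of the orbit where $|\mathbf p|=1$, and its *order* is the order of the zero of $1-|\mathbf p|^2$. A contact is *simple* if its order is two, that is, if
$$\omega:=-\tfrac12\,d^2|\mathbf p|^2/dt^2>0 .$$

For a simple contact $j$, let $H_j(z)$ be the corresponding local maximum of $|\mathbf p|$. It is smooth and homogeneous of degree one in $\lambda$. For any other contact, let $H_j$ be $|\mathbf p|$ at the fixed anomaly; only its differential is used. Let $Z_j$ be the Hamiltonian vector field of $H_j$, and let $X_j=\partial H_j/\partial\lambda$.

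In Cartesian variables the Hamiltonian $|\mathbf p|$ generates

$$d\mathbf v/ds=\mathbf p/|\mathbf p|,\qquad \mathbf r,\ \mathbf p,\ \mathbf q\ \text{constant}. \tag{2}$$

At a contact, $\mathbf p\cdot\mathbf q=0$. This motion therefore preserves $\mathbf q\cdot\mathbf v=\mathbf p\cdot\mathbf g$ and projects to $Z_j$. Thus an integral curve of $Z_j$ is a single impulse, and $\omega$ is constant along it.

By the maximum principle [20], each minimizer of Eq. (1) lifts to an *extremal* $z(s)$ with $\max|\mathbf p|=1$ and

$$dz/ds=\sum_j w_jZ_j,\qquad w_j\ge0,\quad\sum_j w_j=1,$$

where the sum runs over the contacts of $z(s)$. A contact is *used* when $w_j>0$.

### B. The Primer Vector in Eccentric Orbits

Let $(R,T,W)$ be the radial, along-track, and cross-track components of $\mathbf p$. Let $\mathbf o_n$ be the orbit normal and $h$ the angular momentum, and put

$$m=\mathbf p\cdot\mathbf v,\qquad\kappa=\mathbf r\cdot\mathbf q .$$

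Two contacts are *tied* if they have the same value of $m$.

**Lemma 1.** *Let $0<e<1$.*

*(a) A primer is determined by $m$ and $W/r$. These are an arbitrary trigonometric polynomial of degree at most one in $\nu$ and an arbitrary first harmonic. Moreover, $dm/d\nu=-2R/h$.*

*If $\max|\mathbf p|=1$, then also:*

*(b) The orders of the contacts sum to at most six, and $|R|\le1/2$ on the whole orbit.*

*(c) If two contacts are tied, then $m$ and $|\mathbf p|$ are even in $\nu$, and the two contacts are simple and symmetric about the line of apsides.*

*Proof.* Take $h=1$ and $\varrho=1/r=1+e\cos\nu$, with primes denoting $d/d\nu$. The primer equations give $m'=-2R$ and $\kappa'=R$. Also $\varrho T=m+R\varrho'$ and $\varrho R'=\kappa+\varrho T$. Differentiating the last identity gives $R''=-R$. The equation $\ddot W=-W/r^3$ makes $\varrho W$ a first harmonic. Counting dimensions proves (a).

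It follows that
$$F:=\varrho^2(1-|\mathbf p|^2)=\varrho^2-m^2-(\varrho W)^2+mm'\varrho'-\tfrac14m'^2(2\varrho-1+e^2)$$
has degree at most three. Its third harmonic is nonzero unless $m$ is constant, in which case its first harmonic is $2e\cos\nu$. So $F$ has at most six zeros. At the two antipodal extrema of $m$ one has $R=0$ and $|m|\le\varrho$. The amplitude of $m$ is therefore at most one, which proves (b).

For (c), measure the angle $\psi$ from the bisector of the two contacts. Then $m=m_0+M\cos\psi$ with $|M|\le1$, and $\varrho=1+e_1\cos\psi+e_2\sin\psi$. For some constant $c$, the odd part of $F$ is
$$\sin\psi\,\big[e_2(2-\tfrac12M^2)+c\cos\psi-\tfrac12e_2M^2\cos^2\psi\big].$$
The bracket is a polynomial in $\cos\psi$ with a double root. The signs of its outer coefficients force it to vanish identically. Hence $e_2=0$ and $F$ is even. The two contacts then have equal order, which is two by (b). ∎

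By (b), three impulses always suffice in the linearized problem, where $S^*(x)$ is replaced by $S^*(x_0)$.

One perturbation formula is used repeatedly. Let $V$ denote differentiation with respect to $\lambda$ in a direction whose primer $\tilde{\mathbf p}$ satisfies $\mathbf p\cdot\tilde{\mathbf p}=0$ at a simple contact $j$. Put $n=d(\mathbf p\cdot\tilde{\mathbf p})/dt$ there. The contact time moves at the rate $n/\omega$, so

$$VH_j=0,\qquad V^2H_j=|\tilde{\mathbf p}|^2+\frac{n^2}{\omega},\qquad Vm_j=\tilde{\mathbf p}\cdot\mathbf v-\frac{2Rn}{r^2\omega}. \tag{3}$$

## IV. Ordering of Optimal Maneuvers

Impulses commute in the linearized problem. In the exact problem, their order is governed by $m$.

**Lemma 2.** *(a) For any two contacts $j,l$, the derivative $Z_jH_l$ has the sign of $m_j-m_l$.*

*(b) Let $A,B$ be tied, in units where their common radius is one, and put $\beta=Z_AH_B$. There is a number $N>0$ such that*

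$$Z_A\beta=-Z_B\beta=b:=\frac{12(1-R^2)^2}{N^2}\Big(1+\frac{3R^2}{\omega}\Big)>0. \tag{4}$$

*If $VH_A=VH_B=0$, then*

$$V\beta=\frac{3(1-R^2)}{N}\,V(m_A-m_B). \tag{5}$$

The proof is given in Appendix A. Note that $\Theta:=H_B-H_A$ satisfies $Z_A\Theta=Z_B\Theta=\beta$.

**Lemma 3.** *Group the contacts of a point $z_0$ into classes of equal $m$, in decreasing order. An extremal that stays sufficiently close to $z_0$ splits into consecutive, possibly empty, intervals, one for each class. On each interval only contacts near that class are used. If the extremal passes through $z_0$, it uses the first class before $z_0$ and the last class after it.*

*Proof.* For almost every $s$ and every contact $l$ of $z(s)$, the value of $|\mathbf p|$ at that anomaly is stationary in $s$. Thus $\sum_jw_jZ_jH_l=0$. Choosing $l$ with the least and then the greatest $m$, Lemma 2(a) shows that all contacts of $z(s)$ have the same $m$.

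Let $M(s)$ be the maximum of $|\mathbf p|$ near the first class. Where $M<1$, only other classes are used, so $M$ decreases by Lemma 2(a). Hence $\{M=1\}$ is an initial interval. By the preceding paragraph, only the first class is used there, and it is never used afterward. Repeat for the remaining classes. The last assertion follows from this argument and its time reverse. ∎

## V. Reconfigurations That Require Four Impulses

This section first gives a criterion for the failure of three-impulse schemes and then verifies it for $0<e\le0.85$.

### A. General Methodology

Reflect positions and velocities in the plane spanned by the chief's line of apsides and orbit normal, and then reverse the velocities. This defines an involution of $\mathcal O$ that fixes $x_0$. Because the orbits are closed, it maps each transfer to one with the same cost and the same order of impulses.

Choose coordinates centered at $x_0$ in which the involution is linear, and lift it to $T^*\mathcal O$. Every vector then has an even and an odd part. A covector is even when its $m$ is even and its $W$ is odd in $\nu$. It is odd when these parities are reversed.

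Suppose an even covector $\lambda_0$ has three simple contacts: a tied pair $A,B$, and the periapsis $C$, with $m_C>m_A$. Suppose also that some odd covector does not annihilate $X_A$. The odd covectors that do annihilate $X_A$ then form a line. Let $V$ span it, and put
$$\ell=V^2H_A=V^2H_B,\qquad \ell_C=V^2H_C\ge0 .$$

**Proposition 1.** *Assume $\ell>0$, and let $\gamma>0$ satisfy*

$$(V\beta)^2>b\,(2\ell+\gamma\ell_C). \tag{6}$$

*Then $\delta v_{min}<\delta v_3$ at $x_\varepsilon=\varepsilon(\gamma X_C+X_A+X_B)$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Suppose a transfer with at most three impulses is optimal along a sequence $\varepsilon\to0$.

*1. Identify the impulses.* Equation (1) gives $\delta v_{min}\ge\lambda_0\cdot x_\varepsilon-O(\varepsilon^2)$, and $\lambda\cdot dx/ds=1$ on the extremal. Any limit $\lambda$ of its covectors therefore satisfies $\lambda\cdot(\gamma X_C+X_A+X_B)\ge\gamma+2$. The primer of $\lambda$ has norm at most one, so it agrees with that of $\lambda_0$ at all three contacts. Lemma 1(a) gives $\lambda=\lambda_0$.

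The vectors $X_C,X_A,X_B$ are independent, as is seen by pairing them with $\lambda_0$, the differential of the energy, and an odd covector. Hence there is one impulse near each contact, with magnitudes $\gamma\varepsilon,\varepsilon,\varepsilon$ up to $o(\varepsilon)$. By Lemma 3, $C$ comes first. By symmetry, the order may be taken to be $C,A,B$.

*2. Locate the extremal.* Let $\bar z$ be the even part of the point where it switches from $A$ to $B$. From now on take $V$ to be the odd covector that annihilates $X_A$ at $\bar z$; this changes $V$ by $o(1)$. At $\bar z$, the vector $Z^+=(Z_A+Z_B)/2$ is even and $Z^-=(Z_A-Z_B)/2$ is odd.

The initial odd part $\zeta$ of the extremal has only a covector component. The field $Z_C$ preserves the even subspace, so the odd part at the switch is $\zeta+\varepsilon Z^-+o(\varepsilon+|\zeta|)$. The odd function $\Theta$ vanishes there, and $Z^-\Theta=0$. Hence $\zeta=\vartheta V+o(\varepsilon+|\vartheta|)$ for a scalar $\vartheta$. To the same accuracy, the midpoints of the $A$ and $B$ arcs are

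$$\bar z+\vartheta V+\tfrac\varepsilon2(Z^--Z^+),\qquad \bar z+\vartheta V+\tfrac\varepsilon2(Z^-+Z^+). \tag{7}$$

*3. Impose the end condition.* The coordinate $V\cdot x$ vanishes at both ends of the transfer. Its rate on arc $j$ is $f_j=VH_j$. The function $f_C$ is odd, the involution exchanges $f_A$ with $-f_B$, and all three vanish at $\bar z$. At $\bar z$ this gives
$$Z_Af_B=-Z_Bf_A,\qquad V\beta=Z_Af_B-Z_Bf_A=2Z_Af_B .$$
Integrating the three rates by means of Eq. (7) yields

$$\vartheta\,(2\ell+\gamma\ell_C)+\tfrac12\varepsilon V\beta=o(\varepsilon+|\vartheta|).$$

*4. Check the primer condition.* The function $\beta$ is odd, so $Z^+\beta=0$ and $Z^-\beta=b+o(1)$ at $\bar z$. Integrate $d\Theta/ds=\beta$ backward over the $A$ arc. At its start,

$$\Theta=-\varepsilon\big(\vartheta V\beta+\tfrac12b\varepsilon\big)+o(\varepsilon^2)=\frac{\varepsilon^2}{2}\left[\frac{(V\beta)^2}{2\ell+\gamma\ell_C}-b\right]+o(\varepsilon^2)>0 .$$

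Thus $H_B>H_A=1$ there, which is impossible on an extremal. ∎

Since $Vm_B=-Vm_A$, Eqs. (4) and (5) show that Eq. (6) holds for small $\gamma$ whenever

$$3(Vm_A)^2>2\ell\,(1+3R^2/\omega). \tag{8}$$

When $\ell$ and $Vm_A$ are computed from Eq. (3), this inequality is unchanged by rescaling $\mathbf p$. The primer therefore need not be normalized.

### B. Application to Eccentric Chief Orbits

*Proof of Theorem 1.* Choose units so that $A$ has radius one and velocity $(\sigma,h,0)$. Consider the even primer

$$\mathbf p=\alpha\mathbf v+\alpha'\,\mathbf o_n\times\mathbf r+r\dot r\,\mathbf o_n,\qquad \alpha^2-\alpha'^2=\sigma^2+h^2-1,$$

with $\alpha,\sigma>0$ and $\alpha'\ge0$. Using $r^2\dot r^2=2r-r^2/a-h^2$, where $a$ is the semimajor axis,

$$|\mathbf p|^2-|\mathbf p_A|^2=(r-1)^2\Big(\frac{2\alpha^2}{r}+\alpha^2-1\Big).$$

If the periapsis radius equals $2\alpha^2/(1-\alpha^2)<1$, the maxima of $|\mathbf p|$ are the periapsis and the two points with $r=1$. At $A$,
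$$R=\alpha\sigma,\qquad \omega=\sigma^2(1-3\alpha^2).$$
The function $m=\alpha|\mathbf v|^2+\alpha'h$ is greatest at periapsis.

The two choices below have eccentricity $e$ and satisfy the periapsis condition. In both, the odd primer with $m=\dot r$ and $W=0$ has positive inner product with $\mathbf p$ at $A$.

*Case $0<e\le1/2$.* Take
$$h=1,\qquad \sigma=e,\qquad \alpha^2=\frac1{3+2e},\qquad \alpha'^2=\alpha^2-e^2\ge0 .$$
The primer of $V$ is $\tilde{\mathbf p}=(1-r)\mathbf o_n$. It vanishes at $A$ and has $n=-\sigma^2$. Thus $\ell=n^2/\omega$ and $Vm_A=-2Rn/\omega$. Equation (8) becomes $3R^2>\omega$, or $\alpha^2>1/6$, which holds.

*Case $1/2\le e\le0.85$.* Put $w=2e-1\in[0,0.7]$ and take
$$h^2=1-w,\qquad \sigma^2=\tfrac14(1+3w),\qquad \alpha=h/2,\qquad \alpha'=0 .$$
Then $\omega=\sigma^4$ and $1+3R^2/\omega=1/\sigma^2$. Let $\tilde{\mathbf p}$ be the odd primer with $m=-2wh\dot r$ and $W=h^2(r-h^2)$. Along the orbit,
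$$\mathbf p\cdot\tilde{\mathbf p}=h^2\dot r\,(r-1)(r+w),$$
and at $A$, $\tilde{\mathbf p}=-w\,(hw,\ \sigma(2-w),\ -h^2)$. Equation (3) gives

$$n=\sigma^2(1-w^2),\qquad \ell=1+\tfrac14w^4(1-w),\qquad Vm_A=-\frac h\sigma\Big(1+\frac w2+\frac{w^2}2\Big).$$

Equation (8) becomes
$$3+\tfrac34w^2(1-3w-w^2-w^3)>2+\tfrac12w^4(1-w).$$
On $[0,0.7]$, the left side exceeds $2.28$ and the right side is below $2.05$.

Proposition 1 now applies in both cases. The set $\{\delta v_{min}<\delta v_3\}$ is open by Sec. II. The direction of $x_\varepsilon$ differs from $\pm X_C=\pm X_P$. Theorem 2, which is proved independently below, therefore gives $\delta v_{min}=\delta v_4$ near $x_\varepsilon$. ∎

### C. Example: Chief Eccentricity 0.5

Test 1 of [1] uses $e=1/2$. At this eccentricity the normalized primer is

$$\mathbf p=\frac13\Big(\sin\nu,\ 2+\cos\nu,\ \frac{4\sin\nu}{2+\cos\nu}\Big),\qquad 1-|\mathbf p|^2=\frac{4\cos^2\nu\,(1-\cos\nu)}{9(2+\cos\nu)^2}.$$

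The linearized optimum for $x_\varepsilon$ consists of a tangential impulse $\gamma\varepsilon$ at periapsis and the impulses $\frac\varepsilon3(\pm1,2,\pm2)$ at $\nu=\pm90^\circ$. Here $N=1$, $\omega=1/9$, $b=1024/27$, $V\beta=64/3$, and $\ell=\ell_C=4$, so Eq. (6) reads $\gamma<1$. For every $0<\gamma<1$ and small $\varepsilon$, the exact optimum needs a fourth impulse.

## VI. Sufficiency of Four Impulses

By Lemma 3, it is enough to count impulses within one class. The next three lemmas are proved in Appendices B, A, and C, respectively. In each, $z_0$ is any point with $\max|\mathbf p|=1$ over an orbit with $0<e<1$.

**Lemma 4.** *Let $z_0$ have a tied pair. No optimal extremal sufficiently close to $z_0$ contains four consecutive impulses that alternate between the two contacts. None contains an interval on which only this pair is used and both remain contacts.*

**Lemma 5.** *At a sixth-order contact with $R=0$, one has $e\le1/3$, the contact is the periapsis, and $\mathbf p$ is tangential. At a sixth-order contact with $R\ne0$, the vectors $\mathbf p,\mathbf q,\mathbf r,\mathbf v$ span $\mathbb R^3$.*

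**Lemma 6.** *The following hold for optimal extremals sufficiently close to $z_0$.*

*(a) There are no four consecutive impulses at simple contacts near a fourth-order contact of $z_0$.*

*(b) There are no five consecutive impulses at simple contacts near a sixth-order contact of $z_0$ with $R\ne0$.*

*(c) If the contact used has order four throughout an interval, or order six throughout, then $R=0$ there. In the first case the interval is a single impulse.*

*Proof of Theorem 2.* It is shown that every minimizer of Eq. (1) consists of at most four impulses. Suppose this fails for targets $x_n\to x_0$. After passing to a subsequence, the extremals shrink to a point $z_0$.

If $z_0$ has a sixth-order contact with $R=0$, Lemma 5 gives $e\le1/3$ and $(x_n-x_0)/\delta v_{min}\to\pm X_P$. This case is excluded by hypothesis. Otherwise, apply Lemma 3. A class consisting of one simple contact contributes one impulse. The orders sum to at most six. It therefore suffices to show that a class of total order four contributes at most three impulses, and a sixth-order contact at most four.

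Let $I$ be the closed interval of such a class. Call $s\in I$ *singular* if $z(s)$ has a tied pair or a nonsimple contact near the class. The singular set is closed. Near any other $s$, Lemma 3 applied at $z(s)$ shows that the extremal is a finite sequence of impulses. By Lemmas 4 and 6, each component of the nonsingular set satisfies the required bound.

Suppose such a component has a singular endpoint $s_*$. The contact of the adjacent impulse is still simple at $s_*$, because $\omega$ is constant. It is not tied there, since Eq. (4) would then give $H_B>1$ during that impulse. So $z(s_*)$ has, near the class, further contacts of total order four.

For a class of total order four this is impossible. Hence $I$ is entirely nonsingular or entirely singular. In the second case, the times with a tied pair form an open subset of $I$, which is empty by Lemma 4. Lemma 6(c) then shows that $I$ is one impulse with $R=0$.

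Near a sixth-order contact with $R\ne0$, the function $m$ is strictly monotone in $\nu$, so there are no ties. Suppose $z(s_*)$ has a fourth-order contact for some $s_*$ interior to $I$. By Lemma 3, that class is used on an interval with endpoint $s_*$. The preceding paragraph, applied at $z(s_*)$, gives $R=0$, a contradiction. Therefore the interior of $I$ is entirely nonsingular or entirely of order six. Lemma 6(c) excludes the latter. ∎

## VII. Conclusion

The linearized reachable set of an eccentric orbit selects at most three maneuver locations, but it does not determine the number of maneuvers. In the exact dynamics, the locations are visited in decreasing order of $\mathbf p\cdot\mathbf v$. When two of them tie, returning to the first can be strictly cheaper. As a result, three impulses do not suffice for neighboring orbits when $0<e\le0.85$, and the exact number is four when $1/3<e\le0.85$.

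For the targets constructed here, the relative saving tends to zero with the separation. The consequence is for certification: comparing two- and three-impulse solutions does not establish global optimality.

Several cases remain open. These are the exceptional direction for $e\le1/3$, the choice between three and four for $e>0.85$, and circular chief orbits. No upper bound is claimed for distant orbits or for a fixed final time.

## Appendix A: The Primer Magnitude During an Impulse

Take a contact with $r=1$ and $\mathbf v=(\sigma,h,0)$. There $\mathbf p\cdot\mathbf q=0$, $\mathbf q\cdot\mathbf v=-R$, and $\omega=1-3R^2-|\mathbf q|^2$. Label the other points of the orbit by $u=a^{-1/2}\cot(\Delta E/2)$, where $\Delta E$ is the advance in eccentric anomaly. Put

$$\chi=u+\sigma,\quad D=u^2+2-|\mathbf v|^2,\quad N=\chi^2+h^2,\quad L=Ru+m+\kappa,\quad \mathbf w=(\chi,h,0).$$

By the Lagrange $f$ and $g$ formulas, the point $u$ has position $\mathbf r+2(\chi\mathbf v-\hat{\mathbf r})/D$ and velocity $\mathbf v-2\mathbf w/N$. The flight time to it is $2\chi/D$ plus a function of $u$ and $a$. Its radius is $\rho=N/D$, and its polar angle is $2\Delta$, where $\chi+ih=\sqrt N e^{i\Delta}$.

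The position and time formulas hold for any initial radius, with $\chi=ru+\mathbf r\cdot\mathbf v$ and $D=u^2+1/a$. Vary them along $(\mathbf p,\mathbf q)$, which fixes $a$ and changes $\chi$ by $L$. After correcting for the change in flight time,

$$\mathbf p(u)=\mathbf p+\frac2D\Big[R\hat{\mathbf r}-\mathbf p+\chi\mathbf q+\frac{2L}{N}\mathbf w\Big].$$

Squaring and using $2(1+u\chi)=D+N$ gives $|\mathbf p(u)|^2-1=4\Psi/D^2$, where

$$\Psi=(1-R^2)(1-D)+|\mathbf q|^2\chi^2+2\kappa(R\chi+L)+2L^2D/N. \tag{9}$$

*Proof of Lemma 2.* During the impulse (2), $\sigma_s=R$, $m_s=1$, and $(|\mathbf v|^2)_s=2m$. At a second contact $\Psi=\Psi_u=0$, so

$$Z_jH_l=\frac{2(\Psi_s-R\Psi_u)}{D^2}=\frac{4LJ}{D^2},$$
$$\rho J=(1-R^2)(\rho+2)-\frac{2L}{\sqrt N}\big[\rho R\cos\Delta+(1+\rho)T\sin\Delta\big].$$

Write $L=R\chi+L_0$ with $L_0=Th+\kappa$. The radial component of the primer at polar angle $\psi$ is $R\cos\psi+(L_0/h)\sin\psi$. At $\psi=\Delta$ it equals $L/\sqrt N$. Lemma 1 therefore gives

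$$|L|/\sqrt N\le\tfrac12,\qquad m_j-m_l=4L/N .$$

If $\rho\le1$, then $\rho J\ge\frac34(\rho+2)-(1+\rho)>0$. This proves (a) for $\rho\le1$. The other case follows from $Z_jH_l=-Z_lH_j$.

At a tie, $L=0$, $D=N$, and $J=3(1-R^2)$. A variation with $VH_A=VH_B=0$ preserves both contacts to first order, which gives Eq. (5). With $u_1=u-u_B+Rs$, the quadratic part of Eq. (9) is
$$-\omega u_1^2+6R(1-R^2)\,s\,u_1+3(1-R^2)^2s^2 .$$
Maximizing over $u_1$ gives $H_B^2=1+bs^2+O(s^3)$. By Lemma 1(c), the same $b$ results when $A$ and $B$ are exchanged. ∎

*Proof of Lemma 5.* Expanding Eq. (9) at $\chi=\infty$ gives $\Psi=-\omega\chi^2+\Psi_1\chi+\Psi_0+O(1/\chi)$, where

$$\Psi_1=2\sigma(1-3R^2)+4R(\kappa+L_0),$$
$$\Psi_0=(h^2-1)(1-5R^2)+2L_0(\kappa+L_0)-8R\sigma L_0 .$$

Order six requires $\omega=\Psi_1=\Psi_0=0$.

Let $R=0$. Then $\sigma=0$ and $\Psi=-4L_0^2(h^2-1)/N$, which must be negative. The contact is therefore the periapsis, and $e=h^2-1$. The equation $\Psi_0=0$ gives
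$$e=2L_0(Th-2L_0)\le h^2/4=(1+e)/4,$$
so $e\le1/3$. If $W\ne0$, the equations $\mathbf q\cdot\mathbf v=\mathbf q\cdot\mathbf p=0$ make $\mathbf q$ radial. Then $\kappa^2=1$ and $h^2>m^2$, so
$$\Psi_0>m^2-\kappa^2+2(m+\kappa)(m+2\kappa)=3(m+\kappa)^2\ge0,$$
a contradiction. Hence $W=0$.

Let $R\ne0$, and suppose $\mathbf p$ and $\mathbf q$ lie in the orbit plane. Then $\mathbf q=c(-T,R,0)$ with $c^2=1-3R^2$. The equations $\mathbf q\cdot\mathbf v=-R$ and $\Psi_1=0$ give the relations of Lawden's spiral [8],
$$\sigma=\frac{6RT(1-2R^2)}{c\,(3-5R^2)},\qquad h=\frac{c\,(3-4R^2)}{3-5R^2}.$$
Substitution yields
$$\Psi_0=-\frac{3R^2(1-3R^2)(9-25R^2+20R^4)}{(3-5R^2)^2}<0,$$
again a contradiction. ∎

## Appendix B: Tied Contacts

*Proof of Lemma 4.* For a point $z$ near $z_0$ and a covector increment $\mu$, let $E(t,\mu)$ be the orbit underlying

$$e^{t_4Z_B}\,e^{t_3Z_A}\,e^{t_2Z_B}\big(e^{t_1Z_A}z+\mu\big).$$

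This orbit is reached by impulses of total cost $\sum t_i$. Homogeneous Hamiltonian flows preserve the form $\lambda\cdot dx$. If $\lambda$ is the final covector and $h_i$ is the value of the Hamiltonian on arc $i$, it follows that

$$\lambda\cdot dE=\sum_ih_i\,dt_i. \tag{10}$$

*Endpoint corrections.* Suppose $t_2$ and $t_3$ are comparable to a small $\varepsilon$. The differential of $E$ in $(t_2,t_3,\varepsilon\mu)$ is then uniformly onto.

To see this, suppose a nonzero covector annihilates the limiting range. It annihilates $X_A$, $X_B$, and both nonnegative Hessians in $\lambda$. By Eq. (3), its primer $\tilde{\mathbf p}$ has $\tilde{\mathbf p}=0$ and $n=0$ at both contacts. By Lemma 1, $\tilde{\mathbf p}$ is purely cross-track, the contacts are at $\nu=\pm90^\circ$, and $\mathbf p$ has $W=0$ there. Then
$$\mathbf p=c_1\mathbf v+c_2\,\mathbf o_n\times\mathbf r+c_3(h^2-r)\mathbf o_n .$$
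So $|\mathbf p|^2$ is a nonconstant convex function of $r$, and it has no maximum away from the apsides. This is a contradiction.

*The sequence $A,B,A,B$.* Let $z$ be the first switching point and $s_2,s_3$ the interior magnitudes. The function $\Theta$ vanishes at all three switches, and $d\beta/ds=\mp b+o(1)$ on the two interior arcs. Hence $s_2\sim s_3=:\varepsilon$, and the values of $\beta$ at the switches are $(1,-1,1)\,b\varepsilon/2+o(\varepsilon)$.

With $c=s_2/s_3$, take
$$t(\theta)=(\theta,\ s_2+c\theta,\ s_3-\theta,\ -c\theta),\qquad\mu=0 .$$
This is admissible for small $\theta<0$, since a negative $t_1$ merely shortens the first impulse. The totals $t_1+t_3$ and $t_2+t_4$ are constant. The commutator coefficient $t_1t_2+t_1t_4+t_3t_4-t_2t_3$ in the Campbell–Hausdorff expansion is stationary at $\theta=0$. Hence $E'(0)=O(\varepsilon^2)$.

The differences between consecutive $h_i$ are values of $\pm\Theta$, so Eq. (10) gives
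$$\lambda\cdot E'(\theta)=\int_{\text{arc }2}\beta\,ds-c\int_{\text{arc }3}\beta\,ds .$$
At $\theta=0$, the first integral has derivative $b\varepsilon-b\varepsilon/2+o(\varepsilon)$ and the second has derivative $-b\varepsilon/2+o(\varepsilon)$. Thus $\lambda\cdot E''(0)=b\varepsilon+o(\varepsilon)$.

Now freeze $\lambda$ and put $\mathcal L=\lambda\cdot E-\sum t_i$, which is stationary by Eq. (10). Correct the direction $t'(0)$ so that it lies in the kernel of $dE$. This takes $O(\varepsilon^2)$ in $t_2,t_3$ and $O(\varepsilon)$ in $\mu$. Homogeneity gives $\lambda\cdot\partial_\lambda X_j=0$, so $\mathcal L_{t\mu}$ and $\mathcal L_{\mu\mu}$ are $O(\varepsilon)$. The Hessian of $\mathcal L$ in the corrected direction is therefore still $b\varepsilon+o(\varepsilon)>0$. Along a curve with this tangent and constant $E$, the cost decreases.

*An interval with both contacts.* On such an interval $\Theta=\beta=0$, and Eq. (4) forces $w_A=w_B=1/2$. Compare its endpoint $x(2\varepsilon)$ with $E$ at $t=(\varepsilon/2,\varepsilon,\varepsilon/2,0)$. By the symmetry of this splitting, the two orbits and their covectors differ by $O(\varepsilon^3)$. Equation (10) gives
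$$\lambda\cdot dE/d\varepsilon=2+b\varepsilon^2/8+O(\varepsilon^3),$$
while the corresponding rate for $x(2\varepsilon)$ is $2$. Hence $\lambda\cdot(E-x(2\varepsilon))=b\varepsilon^3/24+O(\varepsilon^4)$. Correcting the endpoint as above reaches $x(2\varepsilon)$ at cost $2\varepsilon-b\varepsilon^3/24+O(\varepsilon^4)$. ∎

## Appendix C: Contacts of Higher Order

This appendix proves Lemma 6. For parts (a) and (b), assume a sequence of counterexamples shrinking to $z_0$. Subsequences are taken as needed, and the limiting contact has radius one.

### 1. Second variation

Replace each coast by the short arc between its endpoints, traversed forward or backward in time. This changes neither the orbits nor the cost. Integrals below are taken along this path with signed $dt$. Define the symmetric form $U(\mathbf a,\mathbf b,\mathbf c)=\mathbf a\cdot\nabla^2\mathbf g(\mathbf b,\mathbf c)$ and
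$$k=U(\mathbf p,\mathbf p,\mathbf p)=3R(3-5R^2)/r^4\quad\text{at a contact}.$$

Vary the impulse times $t_i$ at rates $\tau_i$, and the impulses $s_i\mathbf p_i$ at rates $\boldsymbol\eta_i$. The position variation satisfies $\ddot{\boldsymbol\xi}=G\boldsymbol\xi$, with jumps $[\boldsymbol\xi]_i=-s_i\tau_i\mathbf p_i$ and $[\dot{\boldsymbol\xi}]_i=\boldsymbol\eta_i$. If $\boldsymbol\xi=0$ initially and $\boldsymbol\xi=c\mathbf v$ finally, optimality requires

$$Q=\sum_i\Big(\frac{|\boldsymbol\eta_i^\perp-s_i\tau_i\mathbf q_i|^2}{s_i}+s_i\omega_i\tau_i^2\Big)-\int U(\mathbf p,\boldsymbol\xi,\boldsymbol\xi)\,dt+O(c^2)\ \ge0, \tag{11}$$

where $\perp$ denotes the part orthogonal to $\mathbf p_i$.

Indeed, impulses at two distinct nearby times control all six coordinates. The variation is therefore tangent to an exact family of transfers with parameter $\theta$. Consider the pairing $\mathbf p\cdot(\mathbf v^\theta-\mathbf v)-\mathbf q\cdot(\mathbf r^\theta-\mathbf r)$. Up to $O(\theta^3)$, it has derivative $\frac12\theta^2U(\mathbf p,\boldsymbol\xi,\boldsymbol\xi)$ on coasts, jumps $\mathbf p(t_i^\theta)\cdot\Delta\mathbf v_i^\theta-s_i$, and final value $O(\theta^2c^2)$. Expanding $|\Delta\mathbf v_i^\theta|-\mathbf p(t_i^\theta)\cdot\Delta\mathbf v_i^\theta$ shows that the cost changes by $\frac12\theta^2Q+O(\theta^3)$.

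Let $y$ be a scalar function that is linear on each coast and zero outside the path. Choose
$$s_i\tau_i=-[y]_i,\qquad \boldsymbol\eta_i=[\dot y]_i\mathbf p_i+s_i\tau_i\mathbf q_i .$$
The sum in Eq. (11) becomes $\sum\omega_i[y]_i^2/s_i$. Also $\boldsymbol\xi=y\mathbf p+\boldsymbol\zeta$, where $\ddot{\boldsymbol\zeta}=G\boldsymbol\zeta-2\dot y\mathbf q$ in the sense of distributions.

Let $\Phi$ be the Cartesian state transition matrix and $\mathbf Y=\Phi^{-1}(0,\mathbf p)$. The final state variation pulled back by $\Phi$, called the *residual*, is $\int y\ddot{\mathbf Y}dt$. Here

$$\dot{\mathbf Y}=\Phi^{-1}(-\mathbf p,\mathbf q),\quad \ddot{\mathbf Y}=\Phi^{-1}(-2\mathbf q,2G\mathbf p),\quad \mathbf Y^{(3)}=\Phi^{-1}(-4G\mathbf p,\,4G\mathbf q+2\dot G\mathbf p). \tag{12}$$

The first two derivatives are continuous at the impulses, and the third jumps by $O(s_i)$.

### 2. Geometry near a fourth-order contact

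Consider four impulses with coast times $\delta_i=t_{i+1}-t_i$, and put $\delta=\delta_1$. After a portion $s$ of impulse $i\in\{2,3\}$, write
$$1-|\mathbf p|^2=t^2P(t,s)$$
along the osculating orbit, with $t$ measured from the impulse. Then $P\ge0$ and $P(0,s)=\omega_i$.

The third time derivative of $|\mathbf p|^2/2$ is $4\mathbf q\cdot G\mathbf p+U(\mathbf p,\mathbf p,\mathbf v)$, which changes at the rate $k$ during the impulse. For constants $\Lambda>0$ and $\Lambda_1$, it follows that

$$P_{tt}\sim2\Lambda,\qquad P_s=-\tfrac13kt-\Lambda_1t^2+o(t^2),\qquad P_{ts}=-\tfrac13k-2\Lambda_1t+o(t). \tag{13}$$

The minimizer $t_*(s)$ of $P$ moves from $-\delta_{i-1}$ to $\delta_i$, with $dt_*/ds=-P_{ts}/P_{tt}$. The minimum vanishes at both ends. Hence
$$\omega_i\sim\Lambda\delta_{i-1}^2\sim\Lambda\delta_i^2,$$
and $t_*=O(\delta)$ throughout because $P\ge0$. The values of $k$ at the four impulses differ by $O(\delta)$. There are two cases.

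### 3. The case $\delta=o(k)$

Since $P_s\le0$ at the new contact when an impulse ends, every $\delta_i$ has the sign of $k$. Thus $\delta_i\sim\delta$. Integrating $dt_*/ds$ gives
$$ks_i\sim12\Lambda\delta,\qquad \omega_i/s_i\sim k\delta/12 .$$

Let $y$ rise from $0$ to $1$ on the first coast, equal $y_2$ on the second, and fall from $y_3$ to $0$ on the third. Fix the constants by $\int y\,dt=\int ty\,dt=0$, so that $y_2\to-1$ and $y_3\to1$.

By Eq. (12), the residual is $O(|\delta|^3+s_2\delta^2)$. It is cancelled by adding $O(\delta^2+s_2|\delta|)$ to $\boldsymbol\eta_2$ and $\boldsymbol\eta_3$. Therefore

$$Q=k\delta\Big(\frac8{12}-\frac53+o(1)\Big)+O\Big(\delta^2+\frac{\delta^4}{s_2}\Big)<0,$$

which contradicts Eq. (11). The argument remains valid if $\Lambda$ varies along the sequence, provided $\delta^2=o(\Lambda)$.

### 4. The case $k=O(\delta)$

Now $R=O(\delta)$ and $dt_*/ds=O(\delta)$, so the coasts alternate:
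$$\delta_2=-\delta(1+d_2),\qquad \delta_3=\delta(1+d_3),\qquad d_2,d_3\to0 .$$

The fourth derivative of $1/r$ in a horizontal direction is $9$, which gives $P_{ss}=-\frac32t^2+o(t^2)$. By Rolle's theorem, $P_s(t_*,s)$ vanishes for some $s$. Equation (13) then gives $P_{ts}=-\Lambda_1t_*+o(\delta)$. Hence, on both interior impulses,

$$\frac{dt_*}{ds}=\Big(\frac{\Lambda_1}{2\Lambda}+o(1)\Big)t_*,\qquad \frac{d^2}{ds^2}\min_tP\sim-\Big(\frac32+\frac{\Lambda_1^2}{2\Lambda}\Big)\delta^2 .$$

Let $\beta_{23}=Z_2H_3\ge0$ at the middle switch. Both functions $\min_tP$ have slope of magnitude $2\beta_{23}/\delta_2^2$ there. Consequently,

$$s_2\sim s_3=:\varepsilon,\qquad \beta_{23}=O(\varepsilon\delta^4),\qquad d_2=O(\varepsilon),\qquad d_3=2d_2+o(\varepsilon). \tag{14}$$

Let $\boldsymbol\xi_i$ solve $\ddot{\boldsymbol\xi}=G\boldsymbol\xi$ with data $(0,\mathbf p_i)$ at $t_i$. Varying the primer equation and integrating by parts gives
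$$\beta_{23}=-\int_{t_2}^{t_3}U(\mathbf p,\boldsymbol\xi_2,\boldsymbol\xi_3)\,dt .$$

Take $y$ as in the previous case, but with $y_3=1$ and $y_2=(2+d_3)/(2+2d_2)=1+o(\varepsilon)$. Then $\int y\,dt=0$, and the jump terms in $Q$ are $o(\varepsilon\delta^2)$. Define

$$\mathcal I=\delta^{-2}\int U(\mathbf p,\boldsymbol\xi,\boldsymbol\xi)\,dt-2\delta^{-4}\beta_{23}.$$

Put $\varphi=\mathbf r\cdot\mathbf p/\delta$, with values $\varphi_i$ at the impulses. Regard $\delta,s_2,s_3,d_2,d_3$ and the data just after the first impulse as independent variables, with $\varphi_1$ replacing $\mathbf r\cdot\mathbf p$. With $\beta_{23}$ given by its integral, $\mathcal I$ is smooth in these variables, including at $\delta=0$.

When $s_i=d_i=0$, the three coasts traverse the same arc. On them $\delta\,\boldsymbol\xi$ equals $\boldsymbol\xi_1$, $\boldsymbol\xi_1-\boldsymbol\xi_2$, and $-\boldsymbol\xi_2$. Hence $\mathcal I$ vanishes identically there, and so does the residual.

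At $\delta=0$ and the limiting data, $\varphi$ is piecewise linear in the scaled time $t/\delta$. With $c=m+\kappa$,
$$\varphi_2=\varphi_1+c,\quad \varphi_3=\varphi_2-(c+s_2)(1+d_2),\quad \varphi_4=\varphi_3+(c+s_2+s_3)(1+d_3).$$
In scaled time, $U(\mathbf p,\boldsymbol\xi,\boldsymbol\xi)/\delta=9y^2\varphi-12\kappa y\int y$, and the last term integrates to zero. Similarly, $\delta^{-4}\beta_{23}=-\frac34(1+d_2)^3(\varphi_2+\varphi_3)$. Therefore

$$\mathcal I=\tfrac34(\varphi_1+3\varphi_2)+\tfrac34(1+d_3)(3\varphi_3+\varphi_4)+\Big[\tfrac32(1+d_2)^3-\tfrac92(1+d_2)y_2^2\Big](\varphi_2+\varphi_3).$$

By Eq. (14), $\varphi_2+\varphi_3\to0$, so the limit point has $\varphi_1=-c/2$. There the differential of $\mathcal I$ in $(s_2,s_3,d_2,d_3)$ is $\frac34(ds_2+ds_3)$. Thus $\mathcal I=\frac32\varepsilon+o(\varepsilon)$ along the sequence.

It remains to cancel the residual. Since $\int y\,dt=0$, it is $\delta^2$ times a smooth function. Since $G\mathbf p=-\mathbf p/r^3+O(\delta)$, Eq. (12) shows that its position component orthogonal to $\mathbf p$ is $\delta^3$ times a smooth function. Both functions vanish when $s_i=d_i=0$, so they are $O(\varepsilon)$.

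The residual is therefore cancelled by adding terms of the form $O(\varepsilon\delta)\mathbf p_i+O(\varepsilon\delta^2)$ to $\boldsymbol\eta_2$ and $\boldsymbol\eta_3$. These change $Q$ by $O(\varepsilon|\delta|^3)$. Since $\beta_{23}\ge0$,
$$Q\le-\tfrac32\varepsilon\delta^2+o(\varepsilon\delta^2)<0 .$$
This proves (a).

### 5. Sixth-order contacts

Here $k$ has a nonzero limit. As in part 3, all coast times have its sign, so the five impulse times are monotone. Now put $\delta=|t_5-t_1|$ and $s=\max(s_2,s_3,s_4)$.

*Suppose $s\le\delta^4$.* The function $1-|\mathbf p|^2$ has sixth derivative bounded below, so its maximum $K$ between $t_1$ and $t_5$ on the first osculating orbit is at least a constant times $\delta^6$. The interior impulses change it by $O(\delta^7)$. Rescale time by $\delta$ and divide by $K$. The functions for all intermediate orbits then converge, with their derivatives, to one nonzero polynomial of degree at most six.

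Each limit of the scaled impulse times is a zero of order at least two. Its order is at least four if two times share it. The first and last limits are distinct. The only possibility is that four consecutive times converge to a zero of order exactly four. Their spacing is $o(\delta)$, and $\Lambda$ is comparable to $K/\delta^4$, which is at least a constant times $\delta^2$. Part 3 gives a contradiction.

*Suppose $s\ge\delta^4$.* Measure time from the largest interior impulse. Let $\mathcal N\subset\mathbb R^6$ be spanned by the velocity directions at that impulse and the pulled-back direction of motion on the final orbit.

By Eq. (12) and Lemma 5, $\dot{\mathbf Y},\ddot{\mathbf Y},\mathbf Y^{(3)}$ span $\mathbb R^6/\mathcal N$ uniformly. So there are uniformly bounded linear forms $l_1,l_2,l_3$ such that
$$\mathbf w+\sum_{j=1}^3l_j(\mathbf w)\,\mathbf Y^{(j)}(0)/j!\in\mathcal N\quad\text{for all }\mathbf w\in\mathbb R^6,$$
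where either one-sided third derivative may be used.

Take $\tau_i=0$ and $\boldsymbol\eta_i=\alpha_i\mathbf p_i$. Put $M_j=\sum\alpha_it_i^j$ and $\mathbf w=\sum\alpha_i\mathbf Y_{rem}(t_i)$, where $\mathbf Y_{rem}$ is $\mathbf Y$ minus its cubic Taylor polynomial. The four linear equations
$$M_0=0,\qquad M_j=l_j(\mathbf w)\quad(j=1,2,3)$$
have a nonzero solution $\alpha\in\mathbb R^5$. Its residual $\sum\alpha_i\mathbf Y(t_i)$ lies in $\mathcal N$.

Let $y$ be the continuous piecewise linear function that starts from zero and has slope jumps $\alpha_i$. Normalize it to have unit $L^2$ norm between $t_1$ and $t_5$. Its final value is $-M_1$. Integration by parts gives
$$|\mathbf w|=O\big(\delta^{3/2}(\delta+s)\big)+O(\delta^2|M_1|).$$
The last term is absorbed because $M_1=O(|\mathbf w|)$. Remove the residual by a velocity change at $t=0$ and a final phase shift, both $O(|\mathbf w|)$. Then
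$$Q=-|k|+o(1)+O\big(\delta^3(\delta+s)^2/s\big)<0 .$$
This proves (b).

### 6. Intervals of nonsimple contacts

On an interval of constant order, the contact is a simple zero of the third or fifth derivative of $|\mathbf p|^2$. Its location is therefore Lipschitz in $s$. The spacecraft moves by the thrust (2) together with a coast at some rate $dt/ds$. The third derivative of $|\mathbf p|^2/2$ remains zero, so
$$k+k_4\,dt/ds=0,$$
where $k_4$ is the fourth derivative along the osculating orbit.

For order six, $k_4=0$. Hence $k=0$ and $R=0$.

For order four, $k_4<0$. Where $k\ne0$, the motion is a smooth thrust arc with $k\,dt>0$. Choose a nonzero smooth $y$, supported on a short part of the arc, that satisfies the six linear conditions $\int y\ddot{\mathbf Y}dt=0$. Vary the thrust by $\ddot y\,\mathbf p\,dt$. The derivation of Eq. (11), with integrals in place of sums, gives
$$Q=-(1+o(1))\int ky^2\,dt<0$$
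as the support shrinks. Hence $k=0$ throughout. Then $R=0$ and $dt/ds=0$, so the interval is a single impulse. This proves (c). ∎
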